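\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the spectral density formula for fractional iterated Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of Kalemkerian's formula for the spectral density of the process obtained by applying $p$ Ornstein-Uhlenbeck operators to a fractional Brownian motion. The composition of the operators is a convolution with a signed measure of total mass zero, and this reduces the auto-covariance to a single integral of the function $|\cdot|^{2H}$. Writing this function as a cosine integral gives the spectral density. Expanding it by Taylor's formula gives short memory for $p\geq 2$. One argument covers every Hurst parameter $H\in(0,1)$ and all positive parameters of the operators, whether distinct or repeated.
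\end{abstract}

AMS: 62M10, 60G22

\section{Introduction}

The only information about the driving noise that we shall use is its definition.

\begin{definition}
Let $0<H\leq 1$. A centered Gaussian process $\{B_H(t)\}_{t\in\R}$ with almost surely continuous paths is called a fractional Brownian motion with Hurst parameter $H$ if
\begin{equation}\label{fbm}
\E\left(B_H(a)B_H(b)\right)=\tfrac12\left(|a|^{2H}+|b|^{2H}-|a-b|^{2H}\right),\qquad a,b\in\R.
\end{equation}
\end{definition}

For $\lambda>0$, the Ornstein-Uhlenbeck operator is
\begin{equation}\label{T}
T_\lambda(y)(t):=\int_{-\infty}^t e^{-\lambda(t-s)}\,dy(s).
\end{equation}
Applied to $\sigma B_H$ it produces the fractional Ornstein-Uhlenbeck process, whose auto-covariances are not summable when $H>1/2$ (Cheridito et al, 2003). Compositions of these operators, applied to a L\'evy process, were studied in (Arratia et al, 2016). Kalemkerian (2017) applied a composition of $p$ operators to $\sigma B_H$ and called the result an FOU$(p)$ process. His main theorem (Theorem 2 there) gives its spectral density, from which he concludes that long memory disappears once $p\geq2$. The journal version is (Kalemkerian \& Le\'on, 2019). These works treat $H>1/2$, and (Kalemkerian, 2020) indicates how the same line of proof extends to $H<1/2$.

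The proof in (Kalemkerian, 2017) starts by evaluating the cross-covariance of two fractional Ornstein-Uhlenbeck processes through incomplete gamma integrals. It then uses three lemmas on partial fractions and the known spectral density for $p=1$, and it reaches repeated parameters by a passage to the limit. The analogous formula for continuous time fractional ARMA processes (Tsai, 2009, Theorem 3) is also derived from an explicitly evaluated auto-covariance, with separate computations on the two sides of $H=1/2$. Both formulas are what the classical theory of linear filters predicts (Yaglom, 1987). Accordingly, another route is to identify the iterated integral with a single Wiener integral and to quote the spectral isometry for such integrals (Pipiras \& Taqqu, 2000).

The proof given here goes from (\ref{fbm}) to the spectral density by Fubini's theorem and one classical integral, which we evaluate. It needs no Wiener integrals, spectral representation theorem, partial fractions or limit in the parameters, and it does not assume the case $p=1$.

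The ingredients are known, and our contribution is to combine them for the whole composition at once. The pathwise treatment of (\ref{T}) by parts is in (Cheridito et al, 2003). The closest earlier argument is that of (Barndorff-Nielsen \& Basse-O'Connor, 2011, Propositions 2.4 and 2.5), where integration by parts and Fubini's theorem give the variance and the decay of the auto-covariance for one operator. That measures of mass zero only see the variogram is the starting point of (Matheron, 1973). Taylor expansion against vanishing moments is the usual way to estimate correlations of wavelet coefficients and discrete variations of $B_H$ (Tewfik \& Kim, 1992; Istas \& Lang, 1997; Coeurjolly, 2001).

Section 2 contains the definitions and statements, Section 3 the proofs, and Section 4 our conclusions.

\section{Definitions and properties}

We read (\ref{T}) path by path, as an improper Riemann-Stieltjes integral. If $y$ is continuous and of at most polynomial growth, integration by parts gives
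\begin{equation}\label{parts}
T_\lambda(y)(t)=y(t)-\lambda\int_0^{\infty}e^{-\lambda u}y(t-u)\,du ,
\end{equation}
which is again continuous and of at most polynomial growth. Almost every path of $B_H$ is such a function. Indeed, by (\ref{fbm}) the continuous process $\{|s|^{2H}B_H(1/s)\}_{s\neq0}$ has the law of $\{B_H(s)\}_{s\neq 0}$, so it tends to $0$ almost surely as $s\to0$. This says that $B_H(t)=o(|t|^{2H})$ as $|t|\to\infty$. Hence the operators can be iterated.

\begin{definition}[Kalemkerian, 2017]\label{def}
Let $p\geq1$, $\sigma>0$ and $\lambda_1,\dots,\lambda_p>0$, with repetitions allowed. We write $X\sim\mathrm{FOU}(\lambda_1,\dots,\lambda_p,\sigma,H)$ if
\[
X_t=\left(T_{\lambda_1}\circ\cdots\circ T_{\lambda_p}\right)(\sigma B_H)(t),\qquad t\in\R .
\]
\end{definition}

Put $\gamma(t):=\E(X_tX_0)$. A spectral density is an integrable function $f\geq0$ such that $\gamma(t)=\int_\R e^{itx}f(x)\,dx$ for all $t$. The process has short memory if $\sum_{n\in\mathbb{Z}}|\gamma(n)|<\infty$, and long memory otherwise. We say that a real signed measure $m$ on $\R$ has all moments if $\int|u|^k\,|m|(du)<\infty$ for every $k\geq0$.

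Everything will be deduced from the following formula.

\begin{proposition}\label{prop}
Let $X\sim\mathrm{FOU}(\lambda_1,\dots,\lambda_p,\sigma,H)$ with $0<H\leq1$. Then $X$ is a stationary centered Gaussian process and
\begin{equation}\label{cov}
\gamma(t)=-\frac{\sigma^2}{2}\int_\R|t+w|^{2H}\,\nu(dw),
\end{equation}
where $\nu$ is a real signed measure that has all moments and satisfies
\begin{equation}\label{G}
\int_\R e^{ixw}\,\nu(dw)=G(x):=\prod_{j=1}^p\frac{x^2}{\lambda_j^2+x^2},\qquad x\in\R .
\end{equation}
\end{proposition}

\begin{theorem}\label{main}
Let $X\sim\mathrm{FOU}(\lambda_1,\dots,\lambda_p,\sigma,H)$ with $0<H<1$.
\begin{enumerate}
\item The process has the spectral density
\begin{equation}\label{density}
f^{(X)}(x)=\frac{\sigma^2\,\Gamma(2H+1)\sin(H\pi)\,|x|^{2p-1-2H}}{2\pi\prod_{j=1}^p\left(\lambda_j^2+x^2\right)} .
\end{equation}
\item As $t\to+\infty$,
\begin{equation}\label{decay}
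\gamma(t)=(-1)^{p+1}\sigma^2\,\frac{2H(2H-1)\cdots(2H-2p+1)}{2\lambda_1^2\cdots\lambda_p^2}\;t^{2H-2p}+O\left(t^{2H-2p-2}\right).
\end{equation}
In particular, $X$ has short memory if $p\geq2$ or $H\leq1/2$, and long memory if $p=1$ and $H>1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If the distinct parameters are $\lambda_1,\dots,\lambda_q$, with multiplicities $p_1,\dots,p_q$, the product in (\ref{density}) is $\prod_{j=1}^q(\lambda_j^2+x^2)^{p_j}$. Thus part 1 is Theorem 2 of (Kalemkerian, 2017), except that the formula printed there has an extra factor $H$. That factor is a slip: for $p=1$ and $H=1/2$ it would give the Ornstein-Uhlenbeck process the variance $\sigma^2/(4\lambda_1)$ instead of $\sigma^2/(2\lambda_1)$. The later statement in (Kalemkerian, 2020, formula (11)) agrees with (\ref{density}).
\end{remark}

\begin{remark}
In (Kalemkerian, 2017), short memory is inferred from the absence of a singularity of $f^{(X)}$ at the origin. In general this property does not imply that the auto-covariances are absolutely summable, so we prove summability directly. For $p=1$ and $H\neq1/2$, the expansion (\ref{decay}) is contained in (Cheridito et al, 2003, Theorem 2.3).
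\end{remark}

\begin{remark}
The original definition also equates the composition with a linear combination of operators. We do not use that expansion, which can fail when parameters are repeated. For $\alpha\neq\beta$ it reads
$T_\alpha^2T_\beta=\frac{\alpha}{\alpha-\beta}T_\alpha^2+\frac{\beta}{\beta-\alpha}T_\beta$.
By (\ref{parts}), $T_\lambda$ sends $y(t)=t$ to $1/\lambda$ and constants to $0$, so on this $y$ the two sides equal $0$ and $1/(\beta-\alpha)$. The theorem concerns the composition, as in Definition \ref{def}.
\end{remark}

\begin{remark}
The endpoint $H=1$ is degenerate, because $B_1(t)=tB_1(1)$. If $p\geq2$, then $X=0$ and (\ref{density}) holds trivially. If $p=1$, then $X_t=\sigma B_1(1)/\lambda_1$ does not depend on $t$ and has no spectral density.
\end{remark}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop}]
By (\ref{parts}), $T_\lambda$ is convolution with the signed measure
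\[
\mu_\lambda(du):=\delta_0(du)-\lambda e^{-\lambda u}\mathbf{1}_{\{u>0\}}\,du,
\qquad\text{for which}\qquad
\int e^{-ixu}\mu_\lambda(du)=\frac{ix}{\lambda+ix}.
\]
Each $\mu_\lambda$ has all moments and total mass zero, and therefore so does $\mu:=\mu_{\lambda_1}*\cdots*\mu_{\lambda_p}$. Since the paths of $B_H$ grow at most polynomially, Fubini's theorem gives
\[
X_t=\sigma\int B_H(t-u)\,\mu(du).
\]
Approximation by Riemann sums shows that $X$ is centered and Gaussian. The bound $\E|B_H(a)B_H(b)|\leq|a|^H|b|^H$ allows us to take expectations under the integral signs, so by (\ref{fbm})
\[
\E(X_{s+t}X_s)=\frac{\sigma^2}{2}\iint\left(|s+t-u|^{2H}+|s-v|^{2H}-|t+v-u|^{2H}\right)\mu(du)\,\mu(dv).
\]
Each of the first two terms involves only one of the variables $u,v$, and so integrates to zero, because $\mu(\R)=0$. The third does not involve $s$. Hence $X$ is stationary, and (\ref{cov}) holds with $\nu$ the image of $\mu\otimes\mu$ under $(u,v)\mapsto v-u$. This measure has all moments, and
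\[
\int e^{ixw}\,\nu(dw)=\left|\int e^{-ixu}\mu(du)\right|^2=\prod_{j=1}^p\left|\frac{ix}{\lambda_j+ix}\right|^2=G(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
For $0<H<1$ there is a constant $c>0$ such that
\begin{equation}\label{cos}
|a|^{2H}=2c\int_\R\frac{1-\cos(ax)}{|x|^{1+2H}}\,dx,\qquad a\in\R,
\end{equation}
because the integral converges and, by a change of scale, is a positive multiple of $|a|^{2H}$. To find $c$, integrate (\ref{cos}) against $e^{-a}\,da$ on $(0,\infty)$, put $y=x^2$ and use Euler's beta integral:
\[
\Gamma(2H+1)=2c\int_\R\frac{|x|^{1-2H}}{1+x^2}\,dx=2c\int_0^\infty\frac{y^{-H}}{1+y}\,dy=\frac{2\pi c}{\sin(H\pi)} .
\]
Now insert (\ref{cos}), with $a=t+w$, in (\ref{cov}). The two integrations can be exchanged, since $1-\cos\geq0$ and $\int|t+w|^{2H}|\nu|(dw)<\infty$. By (\ref{G}),
\[
\int\bigl(1-\cos((t+w)x)\bigr)\,\nu(dw)=G(0)-\operatorname{Re}\left(e^{itx}G(x)\right)=-\cos(tx)\,G(x).
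\]
Therefore
\[
\gamma(t)=\int_\R\cos(tx)\,\frac{\sigma^2c\,G(x)}{|x|^{1+2H}}\,dx .
\]
The fraction is the right side of (\ref{density}). It is nonnegative, even and integrable, so $\cos(tx)$ may be replaced by $e^{itx}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Let $m_k:=\int w^k\,\nu(dw)$ and $L:=\lambda_1^2\cdots\lambda_p^2$. Differentiating (\ref{G}) gives $i^km_k=G^{(k)}(0)$, while $G(x)=x^{2p}/L+O(x^{2p+2})$ near $0$. Hence $m_{2p}=(-1)^p(2p)!/L$, and all other $m_k$ with $k\leq2p+1$ vanish.

There is a constant $C$ such that
\[
\Bigl|\,|1+z|^{2H}-\sum_{k=0}^{2p+1}\binom{2H}{k}z^k\Bigr|\leq C|z|^{2p+2}\qquad\text{for all }z\in\R .
\]
For $|z|\leq1/2$ this is Taylor's formula, and for $|z|>1/2$ each term on the left is bounded by a multiple of $|z|^{2p+2}$. Taking $t>0$ and $z=w/t$, we obtain from (\ref{cov})
\[
\gamma(t)=-\frac{\sigma^2t^{2H}}{2}\int\Bigl|1+\frac wt\Bigr|^{2H}\nu(dw)
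=-\frac{\sigma^2}{2}\binom{2H}{2p}m_{2p}\,t^{2H-2p}+O\left(t^{2H-2p-2}\right),
\]
which is (\ref{decay}). The remainder is always summable over the positive integers. The leading term is summable if $p\geq2$ or $H<1/2$, and it vanishes if $H=1/2$. If $p=1$ and $H>1/2$, it is a nonzero multiple of $t^{2H-2}$, which is not summable. Since $\gamma$ is even, the assertions on memory follow.
\end{proof}

\section{Conclusions}

For $0<H<1$ and arbitrary positive $\lambda_1,\dots,\lambda_p$, the spectral density and the memory of an FOU$(p)$ process can both be read from (\ref{cov}), without evaluating the auto-covariance in closed form. In that formula the noise enters only through $|\cdot|^{2H}$ and the operators only through the product $G$. No difference $\lambda_j-\lambda_k$ appears, so repeated parameters are not a special case. The kernel $|u-v|^{2H-2}$ does not appear either, so the position of $H$ relative to $1/2$ plays no role in the derivation. Each operator contributes a double zero of $G$ at the origin, which lowers the exponent in (\ref{decay}) by two. This is why two operators suffice to remove long memory.

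\section{References}

\begin{enumerate}

\item Arratia, A., Caba\~na, A. \& Caba\~na, E. M., ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT}, 40(2): 267-302, 2016.

\item Barndorff-Nielsen, O. E. \& Basse-O'Connor, A., ``Quasi Ornstein-Uhlenbeck processes'', \textit{Bernoulli}, 17(3): 916-941, 2011.

\item Cheridito, P., Kawaguchi, H. \& Maejima, M., ``Fractional Ornstein-Uhlenbeck processes'', \textit{Electronic Journal of Probability}, 8(3): 1-14, 2003.

\item Coeurjolly, J.-F., ``Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths'', \textit{Statistical Inference for Stochastic Processes}, 4: 199-227, 2001.

\item Istas, J. \& Lang, G., ``Quadratic variations and estimation of the local H\"older index of a Gaussian process'', \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33(4): 407-436, 1997.

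\item Kalemkerian, J., ``Fractional iterated Ornstein-Uhlenbeck Processes'', arXiv:1709.07143, 2017.

\item Kalemkerian, J., ``Modelling and Parameter Estimation for Discretely Observed Fractional Iterated Ornstein-Uhlenbeck Processes'', arXiv:2004.10369, 2020.

\item Kalemkerian, J. \& Le\'on, J. R., ``Fractional iterated Ornstein-Uhlenbeck Processes'', \textit{ALEA, Lat. Am. J. Probab. Math. Stat.}, 16: 1105-1128, 2019.

\item Matheron, G., ``The intrinsic random functions and their applications'', \textit{Advances in Applied Probability}, 5: 439-468, 1973.

\item Pipiras, V. \& Taqqu, M. S., ``Integration questions related to fractional Brownian motion'', \textit{Probability Theory and Related Fields}, 118: 251-291, 2000.

\item Tewfik, A. H. \& Kim, M., ``Correlation structure of the discrete wavelet coefficients of fractional Brownian motion'', \textit{IEEE Transactions on Information Theory}, 38(2): 904-909, 1992.

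\item Tsai, H., ``On continuous-time autoregressive fractionally integrated moving average processes'', \textit{Bernoulli}, 15(1): 178-194, 2009.

\item Yaglom, A. M., ``Correlation Theory of Stationary and Related Random Functions'', Vol. I, Springer, 1987.

\end{enumerate}

\end{document}
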